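\documentclass[letterpaper,11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm,fullpage}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{prob}{Problem}

\newcommand{\cP}{\mathcal{P}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\NN}{\mathbb{N}}

\begin{document}

\title{Limits of the Sum-of-Squares Framework for the Sieve}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract} We study sum-of-squares proofs of bounds for sifting $\{1,\dots,N\}$ by $\kappa$ arbitrary congruence classes per prime, with $\kappa$ fixed and $N$ large. Such proofs include both the linear framework and Brady's semidefinite framework. We show that they can at most double the level of distribution. For sifting up to a fixed power of $N$, a bound proved in degree $N^c$, with $c$ small enough, is matched by the main term of ordinary sieve weights of level $N^{2+\epsilon}$, up to $\epsilon$ times the average size of the sifted set.

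For $\kappa=1$, we show that upper bounds proved in degree $N^{1/50}$ gain asymptotically nothing over the true maximum for the primes up to $N^{13/14}$. It follows that they cannot bound the size of an admissible set by $1.01N/\log N$. We do not decide whether they can beat the constant $2$.
\end{abstract}

\maketitle

\section{Introduction}

Let $Z=\{1,\dots,N\}$, fix an integer $\kappa\ge1$, and let $\cP$ be the set of primes in $(\kappa,z]$, where $z\le N$. For each $p\in\cP$ we remove from $Z$ a union $A_p$ of $\kappa$ congruence classes modulo $p$, and we call what is left $X$. If the classes are chosen at random, then the average of $|X|$ is $NV$, where
\[
V=\prod_{p\in\cP}\Big(1-\frac\kappa p\Big).
\]

Brady \cite{brady} proposed bounding $|X|$ with positive semidefinite matrices in place of sieve weights, and showed that the Large Sieve is a proof of this kind. There is no reason to stop at quadratic inequalities. Allowing squares of polynomials of higher degree leads to the sum-of-squares (or Lasserre) hierarchy, and to the following question.

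\begin{prob} Which bounds on $|X|$, valid for every choice of the classes, have sum-of-squares proofs of low degree?
\end{prob}

The basic example is $\kappa=1$, $z=N$. Here the maximum of $|X|$ is the size of the largest admissible subset of $Z$. It is commonly believed to be $(1+o(1))N/\log N$, while the Large Sieve gives $(2+o(1))N/\log N$.

The usual obstructions do not answer this question. Selberg's extremal sequences \cite{selberg} are not intervals, and a sum-of-squares proof can use the fact that $Z$ is one. Granville \cite{granville} showed that intervals attain the bounds of the linear sieve if there are infinitely many Siegel zeros, but a recent preprint of OpenAI \cite{openai} rules out such zeros (see also \cite{granville2}). Strong lower bounds for sum-of-squares are known for sparse, expanding constraint satisfaction problems \cite{grigoriev,schoenebeck,bck,kmow}. Our problem is a single explicit instance, in which every integer interacts with every prime.

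In Section \ref{s-framework} we define proofs of degree $r$, in a way which includes the linear framework, Brady's framework, and level $r$ of the Lasserre hierarchy. In Sections \ref{s-lists} and \ref{s-linear} we compare such proofs with ordinary sieve weights. Call $(\lambda_d)$ \emph{upper weights} if $\sum_{d\mid k}\lambda_d\ge 1_{k=1}$ for every squarefree product $k$ of primes in $\cP$, and \emph{lower weights} if the reverse inequalities hold.

\begin{thm}\label{t-level} Fix $\kappa\ge1$, $0<\alpha\le1$ and $\epsilon>0$, and let $z=N^\alpha$. There is a $c>0$ such that the following holds for all large $N$. If $|X|\le\Lambda$ has a proof of degree $N^c$, then there are upper weights supported on $d\le N^{2+\epsilon}$ with
\[
N\sum_d\lambda_d\frac{\kappa(d)}d\le\Lambda+\epsilon NV.
\]
If $|X|\ge\Lambda$ has a proof of degree $N^c$, then there are lower weights supported on $d\le N^{2+\epsilon}$ for which the left hand side is at least $\Lambda-\epsilon NV$.
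\end{thm}

An interval has level of distribution $N^{1-\epsilon}$. So even the levels of the hierarchy which are semidefinite programs of size $\exp(N^c)$ can at most double the exponent. In Section \ref{s-high} we deduce that two familiar weaknesses of high-dimensional sieves persist.

\begin{cor}\label{c-high} Fix $\kappa$. In each case below there is a $c>0$, depending on the fixed parameters, such that for large $N$ the stated inequality has no proof of degree $N^c$:
\begin{enumerate}
\item[(a)] $|X|\le(\kappa/12)^\kappa NV$, where $z=N$;
\item[(b)] $|X|\ge\epsilon NV$, where $N=z^s$ with $1\le s\le(\kappa-1)/6$ and $\epsilon>0$ fixed.
\end{enumerate}
\end{cor}

For $z=N$ the Large Sieve gives $|X|\le((2e^\gamma)^\kappa\kappa!+o(1))NV$. Thus the best constant provable in degree $N^c$ is $\kappa^\kappa e^{O(\kappa)}$, although the constant suggested by prime $\kappa$-tuples is only $e^{\gamma\kappa}$. Likewise, the classical sieves give $|X|\gg NV$ once $s$ exceeds a constant times $\kappa$ \cite{selberg}, so (b) has the right order of magnitude.

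For admissible sets, Theorem \ref{t-level} still leaves room for a proof of the conjectured asymptotic. In Section \ref{s-large} we exclude this by a different construction.

\begin{thm}\label{t-large} Let $\kappa=1$ and $z=N$, and suppose that $|X|\le\Lambda$ has a proof of degree $N^{1/50}$. Then $\Lambda\ge(1-o(1))|Y|$ for every $Y\subseteq Z$ which avoids a congruence class modulo each prime $p\le N^{13/14}$.
\end{thm}

\begin{cor}\label{c-adm} Let $\kappa=1$ and $z=N$. For large $N$, the inequality $|X|\le1.01N/\log N$ has no proof of degree $N^{1/50}$.
\end{cor}

These results are unconditional. They concern provability, and we do not determine the true extreme values of $|X|$. They also fall short of a full parity barrier, which would have $1+\epsilon$ in place of $2+\epsilon$ and $2-\epsilon$ in place of $1.01$.

Both theorems start by restricting each prime to a short random list of classes, which makes the problem sparse. In the first the primes become variables and the integers become constraints, and in the second the roles are reversed. The two positivity arguments are adapted from earlier work. The first is the local orthogonalization of Barak, Chan and Kothari \cite{bck} and of Kothari, Mori, O'Donnell and Witmer \cite{kmow}. The second is the bounded width elimination of Grigoriev \cite{grigoriev} and Schoenebeck \cite{schoenebeck}, applied to linear codes as in Tulsiani \cite{tulsiani}. Most of our work goes into replacing the expansion of a random instance by counts which remain valid for arithmetic progressions.

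\subsection{Notation}

We identify a squarefree number with its set of prime factors. We write $\omega(d)$ for the number of prime factors of $d$, and $\kappa(d)=\kappa^{\omega(d)}$. Asymptotic notation refers to $N\to\infty$ with the other parameters fixed.

\section{The sum-of-squares framework}\label{s-framework}

Let $\Omega$ be the set of all choices $(A_p)_{p\in\cP}$. For $n\in Z$, let $k_n$ be the product of the primes $p$ with $n\in A_p$, and let $x_n=1_{k_n=1}$. These are functions on $\Omega$, and $|X|=\sum_nx_n$.

\begin{defn} A real function on $\Omega$ has \emph{degree at most $r$} if it is a sum of functions, each determined by at most $r$ of the numbers $k_n$. A \emph{proof of degree $r$} of an inequality $f\ge g$ is an identity $f-g=\sum_jf_j^2$ on $\Omega$, in which each $f_j$ has degree at most $r$.
\end{defn}

Both $x_n$ and $1_{n\in A_p}$ have degree at most $1$, so a Lasserre certificate in these variables is a proof in our sense. Since $p\le N$, the indicator of a given value of $A_p$ is a product of $\kappa$ functions $1_{n\in A_p}$. Hence every function of $(A_p)_{p\mid d}$ has degree at most $\kappa\omega(d)$.

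\begin{prop} A bound $|X|\le\Lambda$ obtained in the linear or the semidefinite framework of \cite{brady}, using only moduli $d$ with $\omega(d)\le m$, has a proof of degree $\kappa m+2$.
\end{prop}
\begin{proof} In the linear framework, with $A_d=\bigcap_{p\mid d}A_p$ and remainder bounds $R_d$, we have
\[
\Lambda-|X|=\sum_n\Big(\sum_{d\mid k_n}\lambda_d-x_n\Big)+\sum_d\Big(|\lambda_d|R_d-\lambda_d\Big(|A_d|-\frac{\kappa(d)}dN\Big)\Big).
\]
Each summand is nonnegative, and its square root has the required degree.

In the semidefinite framework we have $\Lambda|X|-|X|^2=\sum_dx^TB^dx$, where each quadratic form is positive semidefinite on the surviving coordinates once $(A_p)_{p\mid d}$ is fixed. Splitting according to the value of $(A_p)_{p\mid d}$ writes the form as a sum of squares. An extra form with nonnegative coefficients is also allowed, since $x_ix_j=(x_ix_j)^2$. Finally, $\Lambda(\Lambda-|X|)=(\Lambda-|X|)^2+(\Lambda|X|-|X|^2)$.
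\end{proof}

\section{Sifting from short lists}\label{s-lists}

Fix $0<\eta<\alpha\le1$, $\theta>2$ and an integer $M>\kappa$, and let $z=N^\alpha$. Call $p\in\cP$ \emph{large} if $p>N^\eta$, and let $V_0$ be the product of $1-\kappa/p$ over the other primes of $\cP$. Let $Q$ be a random product of large primes, which includes each $p$ independently with probability $M/p$.

\begin{defn} A \emph{local model} assigns to each value of $Q$ a probability distribution $\nu_Q$ on the divisors $k$ of $Q$, such that
\[
\nu_Q(\{k: d\mid k\})=(\kappa/M)^{\omega(d)}\quad\text{for all }d\mid Q\text{ with }d\le N^\theta.
\]
\end{defn}

The \emph{product distribution}, in which the primes of $Q$ divide $k$ independently with probability $\kappa/M$, always satisfies this condition.

\begin{prop}\label{p-transfer} For every $\epsilon>0$ there is a $c>0$ such that the following holds for all large $N$ and all local models. If $|X|\le\Lambda$ has a proof of degree $N^c$, then $\Lambda\ge NV_0(\EE\,\nu_Q(1)-\epsilon)$. If $|X|\ge\Lambda$ has a proof of degree $N^c$, then $\Lambda\le NV_0(\EE\,\nu_Q(1)+\epsilon)$.
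\end{prop}

The proof occupies the rest of this section. Let $H$ be the power of $2$ with $N\le H<2N$. For each large $p$ choose a class $a_p$ uniformly and independently, and let the \emph{list} of $p$ consist of the $M$ distinct classes $a_p-iH$, $0\le i<M$. Let $Q_n$ be the product of the large primes whose lists contain $n$. Each $Q_n$ has the distribution of $Q$.

The probability that $\omega(Q)\ge j$ is at most $O(1)^j/j!$. So with probability $1-o(1)$ we have $\omega(Q_n)\le\log N$ for all $n\in Z$. We can also fix an integer $\Delta\ge1$ such that $\omega(Q)>\Delta$ has probability at most $\epsilon/2$. Call $n\in Z$ a \emph{point} if $\omega(Q_n)\le\Delta$. An \emph{edge} is a pair $(n,p)$, where $n$ is a point and $p\mid Q_n$. Put
\[
w(d)=\frac{\log d}{\log N},\qquad \zeta=\frac\eta2\Big(1-\frac2\theta\Big),\qquad c_0=\frac\zeta{4\Delta},\qquad c_1=\frac{c_0}{4\Delta},\qquad R=N^{c_0/2}.
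\]

\subsection{Counting coincidences}

Consider a set $S$ of large primes and a sequence of distinct points. For $p\notin S$, the edges from $p$ to the sequence are called \emph{first}, \emph{second} and \emph{later}, in the order of the sequence. For $p\in S$ they are all called later. A prime is \emph{shared} if it has a second edge, and $u$ denotes the number of shared primes. Let $w_2(n)$ and $w_3(n)$ be the sums of $w(p)$ over the second edges and over the later edges at $n$, respectively. The \emph{surplus} of the sequence is
\[
\sigma=\sum_n\big(w_2(n)-(1-w_3(n))_+\big).
\]

The sequence is \emph{reduced} if each of its points lies on the first or second edge of a shared prime. Deleting the points which fail this condition gives a reduced sequence of length at most $2u$. This does not change $u$ or the remaining summands, and it does not decrease $\sigma$.

\begin{lem}\label{l-count} With probability $1-o(1)$ we have
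\begin{equation}\label{e-count}
\sum N^{\sigma-2|S|-\zeta u}\le1,
\end{equation}
where the sum is over all $S$ and all reduced sequences with $u\ge1$ and $|S|+u\le N^{c_0}$. In that case $\sigma\le2|S|+\zeta u$ for every $S$ and every sequence with $|S|+u\le N^{c_0}$.
\end{lem}
\begin{proof} Fix $s=|S|$ and $u$. Label the primes of $S$ by $1,\dots,s$ and the shared primes by $s+1,\dots,s+u$. For each position in the sequence, record the labels of the adjacent labeled primes, each with the index $i$ for which $n+iH\equiv a_p\pmod p$. There are at most $2u(1+MN^{c_0})^{2u\Delta}$ such records. We bound the expected sum of $N^\sigma$ for one record, conditioning on $a_p$ for $p\in S$.

At a shared prime $p$, the recorded integers $n+iH$ must be congruent to each other modulo $p$. They are then congruent to $a_p$ with probability $1/p$, and these probabilities cancel the factor $N^{\sum w_2(n)}$.

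Now choose $S$, in at most $N^s$ ways, and then choose the points in order. When we reach $n$, the primes on its later edges are known. They confine $n$ to one class modulo their product $N^{w_3(n)}$, which leaves at most $2N^{(1-w_3(n))_+}$ choices. Each prime on a second edge at $n$ then divides a known integer $(n+iH)-(n'+i'H)$, where $n'$ is the point on its first edge. This integer is nonzero, since $0<|n-n'|<H$, and has absolute value at most $N^2$. So there are at most $2/\eta$ choices for the prime.

One record therefore contributes at most $N^s(8/\eta)^u$. The expectation of the sum in \eqref{e-count} is at most
\[
\sum_{s\ge0}\sum_{u\ge1}N^{-s}\,O(N^{2\Delta c_0-\zeta})^u=o(1),
\]
and Markov's inequality finishes the proof. (If $u=0$, then $\sigma\le0$.)
\end{proof}

From now on, fix lists which satisfy \eqref{e-count} and have $\omega(Q_n)\le\log N$ for all $n\in Z$.

\begin{lem}\label{l-charge} Give each edge $(n,p)$ of a sequence a charge in $[0,w(p)]$. Suppose that the first edge of each unshared prime $p\notin S$ has charge $0$, and that the first two edges of each shared prime $p$ have total charge at most $w(p)$. If all but at most $j$ points receive total charge at least $\theta/2$, then $\sigma\ge2\zeta u-j$.
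\end{lem}
\begin{proof} Let $h(n)$ be the total charge on the first and second edges at $n$, so that $\sum h(n)\le\sum w_2(n)$. Apart from $j$ exceptions we have $h(n)+w_3(n)\ge\theta/2$, which implies $(1-w_3(n))_+\le2h(n)/\theta$. Hence $\sigma\ge(1-2/\theta)\sum w_2(n)-j$. Finally, $\sum w_2(n)\ge\eta u$.
\end{proof}

\subsection{Closed pairs}

\begin{defn} A \emph{cluster} is a nonempty set $\cI$ of at most $R$ points, together with a \emph{word} $d_n\mid Q_n$, $d_n>N^\theta$, for each $n\in\cI$. Given a set $U$ of primes, the \emph{contact} of the cluster is the product of the primes in $U$ which divide some word. Its \emph{boundary} is the product of the primes outside $U$ which divide exactly one word.

Let $\cJ$ be a set of at most $R$ points, with $Q_n\subseteq U$ for all $n\in\cJ$. The pair $(\cJ,U)$ is \emph{closed} if every cluster disjoint from $\cJ$ has contact strictly smaller than its boundary.
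\end{defn}

\begin{lem}\label{l-closed} For every set $S$ of at most $N^{c_1}$ large primes, there is a closed pair $(\cJ,U)$ with $S\subseteq U$ and $|\cJ|+|U|=O(|S|^\Delta)$. The pair $(\emptyset,\emptyset)$ is closed.
\end{lem}
\begin{proof} Start with $\cJ=\emptyset$ and $U=S$. As long as some cluster disjoint from $\cJ$ has contact at least its boundary, choose such a cluster $\cI$ with the smallest boundary. Append its points to $\cJ$, and add the primes of $Q_n$, $n\in\cI$, to $U$. We will order the points and charge the edges so that Lemma \ref{l-charge} applies with $j=0$.

Consider the graph which joins each $n\in\cI$ to the primes of $d_n$. Give each prime capacity $w(p)$ and each point unlimited capacity. We claim that some flow from the contact primes saturates all the boundary primes. If not, then by the max-flow min-cut theorem there is a product $t$ of primes, smaller than the boundary, which meets every path from a contact prime to a boundary prime.

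Let $\cI'$ consist of the points which can be reached from a contact prime by a path avoiding $t$, with the same words. It is nonempty, because $t$ is smaller than the contact. If a prime outside $t$ divides a word of $\cI'$, then all its neighbors are in $\cI'$, and it is not a boundary prime of $\cI$. So the boundary of $\cI'$ divides $t/\gcd(t,U)$. The contact of $\cI'$ contains every contact prime of $\cI$ outside $t$, so it exceeds $t/\gcd(t,U)$. This contradicts the choice of $\cI$, and proves the claim.

Cancel directed cycles in the flow, and order $\cI$ so that flow only passes from earlier points to later ones. Let $\varphi(n,p)\in[-w(p),w(p)]$ be the net flow from $p$ to $n$. Give the edge $(n,p)$ the charge
\[
\tfrac12\big(w(p)+\varphi(n,p)\big)\quad\text{if }p\mid d_n,
\]
and the charge $0$ otherwise. Flow is conserved at $n$, so $n$ receives $w(d_n)/2>\theta/2$.

Consider a prime $p$ which enters $U$ at this step. If it has just one edge to $\cI$, then that edge either is not in a word or has $\varphi=-w(p)$, so its charge is $0$. If it has several, then the sum of $\varphi$ over its first two edges is at most $0$, since all flow into $p$ comes from points which precede those receiving flow from $p$. These two edges therefore have total charge at most $w(p)$. So the hypotheses of Lemma \ref{l-charge} hold after every step.

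Lemmas \ref{l-count} and \ref{l-charge} now give $u\le2|S|/\zeta$, provided that $|S|+u\le N^{c_0}$. One step increases $u$ by at most $\Delta R$, so by induction this proviso always holds.

At most $2u$ points of $\cJ$ lie on the first or second edge of a shared prime. Every other point receives all of its charge from later edges, so it has $w_3(n)>1$. It is then determined by at most $\Delta$ listed classes, modulo primes which are shared or in $S$. Thus $|\cJ|\le2u+(1+M(|S|+u))^\Delta$ and $|U|\le|S|+\Delta|\cJ|$. The process stops with $|\cJ|\le R$, at a closed pair of the required size. If $S=\emptyset$, then $u=0$ and no edge can carry charge, so the process takes no steps.
\end{proof}

\subsection{A positive functional}

For each large $p$, let $A_p$ consist of $\kappa$ classes chosen uniformly from the list of $p$, independently for different $p$. Write $\EE_0$ for the expectation over this choice, and $\cF_d$ for the space of functions of $(A_p)_{p\mid d}$.

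The part of $k_n$ made of large primes has the product distribution on the divisors of $Q_n$. For a point $n$, let $\psi_n\in\cF_{Q_n}$ be the density of $\nu_{Q_n}$ with respect to this distribution, and put $\psi_\cJ=\prod_{n\in\cJ}\psi_n\ge0$. By the definition of a local model, the conditional expectation of $\psi_n$ given $(A_p)_{p\mid d}$ is $1$ whenever $d\le N^\theta$. Its orthogonal expansion therefore has the form
\[
\psi_n=1+\sum_{d\mid Q_n,\ d>N^\theta}\psi_{n,d},
\]
where $\psi_{n,d}\in\cF_d$ has mean zero in each variable $A_p$ with $p\mid d$. If $|\cJ|\le R$, then $\psi_\cJ$ is $1$ plus a sum of terms $\prod_{n\in\cI}\psi_{n,d_n}$, one for each cluster in $\cJ$.

Suppose that $(\cJ,U)$ is closed. Every cluster disjoint from $\cJ$ has a boundary prime, and averaging over that prime kills its term. Hence
\begin{equation}\label{e-stable}
\EE_0[f\psi_{\cJ\cup\cJ'}]=\EE_0[f\psi_\cJ]\quad\text{for all }f\in\cF_U\text{ and }|\cJ'|\le R.
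\end{equation}
For $f\in\cF_d$ with $\omega(d)\le N^{c_1}$, define $L(f)=\EE_0[f\psi_\cJ]$, using any closed pair with $d\subseteq U$. By \eqref{e-stable}, this does not depend on the pair. In particular $L(f)$ is the sum of the values of $L$ on the orthogonal components of $f$, so $L$ extends linearly to the sum of these spaces $\cF_d$. Since $(\emptyset,\emptyset)$ is closed, $L(1)=1$.

\begin{lem}\label{l-psd} Let $c=c_1/(2\Delta)$. If $f$ is a sum of functions each depending on at most $N^c\log N$ large primes, then $L(f^2)\ge0$.
\end{lem}
\begin{proof} We go through the squarefree products $d$ of large primes with $w(d)\le N^c\log N$ in increasing order, and show that $L$ is nonnegative on squares from $\sum_{e\le d}\cF_e$. The case $d=1$ is clear.

Let $f\in\cF_d$, and take $(\cJ,U)$ from Lemma \ref{l-closed} with $S=d$. Subtract from $f$ an orthogonal projection onto
\[
\mathcal G=\sum_{b\subseteq U,\ b<d}\cF_b,
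\]
with respect to the positive semidefinite form $\EE_0[f_1f_2\psi_\cJ]$, and call the result $f^*$. Then $f^*\in\cF_U$, so $L((f^*)^2)\ge0$.

We claim that $L(f^*g)=0$ for all $g\in\cF_e$ with $e<d$. By our choice of $c$, there is a closed pair $(\cJ',U')$ with $U\cup e\subseteq U'$. By \eqref{e-stable},
\[
L(f^*g)=\EE_0[f^*g\psi_{\cJ\cup\cJ'}]=\EE_0[f^*G\psi_\cJ],\quad\text{where }G=\EE_0\big[g\psi_{\cJ'\setminus\cJ}\,\big|\,(A_p)_{p\in U}\big].
\]
Expand $\psi_{\cJ'\setminus\cJ}$. The term $1$ contributes an element of $\cF_{\gcd(e,U)}$ to $G$. A cluster contributes zero unless its boundary divides $e$. In that case it contributes an element of $\cF_b$, where $b\subseteq U$ and
\[
b\le\gcd(e,U)\cdot\text{contact}<\gcd(e,U)\cdot\text{boundary}\le e.
\]
So $G\in\mathcal G$, which proves the claim. For any $g\in\sum_{e<d}\cF_e$ we now have
\[
L((f+g)^2)=L((f^*)^2)+L((f-f^*+g)^2),
\]
and the last term is nonnegative by induction.
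\end{proof}

\begin{lem}\label{l-marginal} For all but at most $N^{1-\zeta}$ points $n$, we have $L(f)=\EE_0[f\psi_n]$ for every $f\in\cF_{Q_n}$.
\end{lem}
\begin{proof} For a closed pair with $Q_n\subseteq U$ we have $L(f)=\EE_0[f\psi_n\psi_{\cJ\setminus\{n\}}]$. So if the conclusion fails at $n$, then there is a cluster not containing $n$ such that every prime dividing exactly one of its words also divides $Q_n$.

Take $S=\emptyset$, list $n$ and then the points of this cluster, and give each edge $(n',p)$ with $p\mid d_{n'}$ the charge $w(p)/2$. Every prime in a word is shared, so $u\ge1$, and Lemma \ref{l-charge} gives $\sigma\ge2\zeta u-1$. Reducing the sequence cannot delete $n$, since that would raise the surplus to at least $2\zeta u$, contrary to Lemma \ref{l-count}. So $n$ begins a reduced sequence which contributes at least $N^{\zeta-1}$ to \eqref{e-count}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p-transfer}] Suppose that $\pm(\Lambda-|X|)=\sum f_j^2$ is a proof of degree $N^c$. Fix $A_p$ for $p\le N^\eta$, and restrict the large primes to their lists. Each $k_n$ now depends on at most $\log N$ large primes, so Lemma \ref{l-psd} gives $\pm(\Lambda-L(|X|))\ge0$. Averaging over the choices at the small primes, we get
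\[
\pm\Big(\Lambda-V_0\sum_{n\in Z}L(x_n')\Big)\ge0,
\]
where $x_n'$ is the indicator that no large prime removes $n$. Each $L(x_n')$ lies in $[0,1]$, since $x_n'$ and $1-x_n'$ are their own squares. It equals $\nu_{Q_n}(1)$ unless $\omega(Q_n)>\Delta$ or $n$ is an exception in Lemma \ref{l-marginal}. Finally, average over the lists, of which we have excluded only a fraction $o(1)$.
\end{proof}

\section{Comparison with the linear framework}\label{s-linear}

To turn Proposition \ref{p-transfer} into sieve weights we use duality, together with Selberg's device of sorting the primes into finitely many buckets \cite{selberg}.

\begin{proof}[Proof of Theorem \ref{t-level}] We may assume $\epsilon<1$. Put $\theta=2+\epsilon/8$ and $\epsilon'=\epsilon\eta^\kappa/10$, where $\eta<\alpha$ is small. Since $V\ge(1+o(1))\eta^\kappa V_0$, an error of $6\epsilon'NV_0$ is acceptable.

The fundamental lemma \cite[Lemma 6.3]{ik} gives upper and lower weights for the primes up to $N^\eta$, supported on $d\le N^{\epsilon/2}$, with main terms $(1+O_\kappa(e^{-\epsilon/(2\eta)}))V_0$. Fix $\eta$ so small that this relative error is at most $\epsilon'$. Write $\Theta^\pm$ for the corresponding functions $k\mapsto\sum_{d\mid k}\lambda^\pm_d$.

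Choose $\eta=t_0<\dots<t_B=\alpha$ with $t_b/t_{b-1}\le1+\epsilon/8$, and let bucket $b$ consist of the primes with $t_{b-1}<w(p)\le t_b$. The \emph{type} of a product of large primes is the vector in $\NN^B$ which counts its prime factors in each bucket. Let $\mathcal E$ be the finite set of types $e$ with $\sum e_bt_{b-1}\le\theta$. Every $d\le N^\theta$ has its type in $\mathcal E$, and every $d$ with type in $\mathcal E$ is at most $N^{2+\epsilon/2}$.

The \emph{moment vector} of a measure $\nu$ on $\NN^B$ has coordinates $\sum_j\nu(j)\prod_b\binom{j_b}{e_b}$, for $e\in\mathcal E$. The moment vectors of finitely supported nonnegative measures form a convex cone. Let $\mathbf m$ be the moment vector of independent Poisson variables with means $\mu_b=\kappa\log(t_b/t_{b-1})$, so that $\mathbf m_e=\prod_b\mu_b^{e_b}/e_b!$. It lies in the interior of the cone. Otherwise, a separating functional would give a nonzero polynomial which is nonnegative on $\NN^B$ and has nonpositive Poisson expectation.

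We treat upper bounds first. Let $\Phi(\mathbf v)$ be the supremum of $\nu(0)$ over the finitely supported nonnegative measures with moment vector $\mathbf v$, and put $\phi=\Phi(\mathbf m)\in[0,1]$. Since $\Phi$ is concave and positively homogeneous, some linear functional dominates it on the cone and agrees with it at $\mathbf m$. This gives coefficients $F_e$ with
\[
F(j)=\sum_{e\in\mathcal E}F_e\prod_b\binom{j_b}{e_b}\ge1_{j=0}\quad\text{for all }j,\qquad\sum_eF_e\mathbf m_e=\phi.
\]
Giving each $d$ of type $e$ the weight $F_e$ produces upper weights for the large primes. By Mertens' theorem their main term is $\phi+o(1)$. So $\Theta^+F$ defines upper weights for $\cP$, supported on $d\le N^{2+\epsilon}$, with main term at most $(\phi+3\epsilon')V_0$.

It remains to find a local model with $\EE\,\nu_Q(1)\ge\phi-2\epsilon'$. Take a nearly optimal measure for $\mathbf m$, and finitely many measures whose moment vectors have $\mathbf m$ in the interior of their convex hull. Mixing a small amount of the latter into the former, we see that every $\mathbf v$ in some neighborhood of $\mathbf m$ is the moment vector of a measure $\nu$ with $\nu(0)\ge\phi-\epsilon'$, supported in one fixed finite box.

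Let $q$ be the type of $Q$. Each $q_b$ has mean $(1+o(1))M\mu_b/\kappa$, and variance at most its mean. Take $M$ to be a large constant. Then with probability at least $1-\epsilon'$, every $q_b$ exceeds the side of the box, and the vector
\[
\mathbf v_e=\prod_b\binom{q_b}{e_b}\Big(\frac\kappa M\Big)^{e_b}
\]
lies in the neighborhood. For such $Q$, draw a type from the corresponding $\nu$, which is a probability measure since $\mathbf v_0=1$. Then draw a divisor of $Q$ of that type uniformly. By symmetry, any given $d\mid Q$ with type in $\mathcal E$ divides it with probability $(\kappa/M)^{\omega(d)}$. For the other $Q$, use the product distribution. Proposition \ref{p-transfer} now gives $\Lambda\ge(\phi-3\epsilon')NV_0$, as required.

For lower bounds, define $\Phi$ by an infimum, so that it is convex. The same argument gives $F(j)\le1_{j=0}$ with $\sum F_e\mathbf m_e=\phi$, and $\Lambda\le(\phi+3\epsilon')NV_0$. The function $\Theta^-+\Theta^+(F-1)$ is at most $0$ when $k$ has a small prime factor, and at most $F$ otherwise. So it defines lower weights, and their main term is at least $(\phi-3\epsilon')V_0$.
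\end{proof}

\section{Sieves of high dimension}\label{s-high}

Here it is simplest to write down local models directly. The use of a single bucket in part (b) follows Selberg's model problem \cite{selberg}.

\begin{proof}[Proof of Corollary \ref{c-high}] (a) For $\kappa=1$ the inequality is false, so let $\kappa\ge2$. Take $\eta=1/\kappa$, $M=2\kappa$ and $\theta=2.01$. Let $\tau$ be the number of divisors of $Q$ up to $N^\theta$, and put
\[
\nu_Q(k)=2^{-\omega(Q)}\Big(1+\frac1\tau\sum_{d\mid Q,\ d>N^\theta}(-1)^{\omega(\gcd(d,k))}\Big).
\]
The corresponding sum over all $d\mid Q$ is nonnegative, so $\nu_Q\ge0$. By orthogonality of characters this is a local model, and $\nu_Q(1)=1/\tau$. By Rankin's trick,
\[
\EE\,\tau\le e^{\theta\kappa}\prod_{p\text{ large}}\Big(1+\frac{2\kappa}pe^{-\kappa w(p)}\Big)\le\exp\Big(\theta\kappa+2\kappa\int_1^\infty\frac{e^{-v}}v\,dv+o(1)\Big)\le e^{2.45\kappa},
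\]
since the integral is less than $0.22$. Hence $\EE\,\nu_Q(1)\ge e^{-2.45\kappa}>12^{-\kappa}$. As $V_0=(\kappa^\kappa+o(1))V$, the claim follows from Proposition \ref{p-transfer}.

(b) Take $\alpha=1/s$, $\eta=\alpha/e$ and $\theta=2.1$. A product of large primes which is at most $N^\theta$ has at most $m=\lfloor\theta es\rfloor$ factors, and $m+1<\kappa$. The number $t=\omega(Q)$ has mean $(1+o(1))M$ and variance at most its mean. So for large $M$ we have $t\kappa/M\ge m+1$ with probability as close to $1$ as we wish. In that case, the probabilities $b_j$ of the binomial distribution with parameters $t$ and $\kappa/M$ satisfy
\[
\frac{b_j}{b_0}=\binom tj\Big(\frac\kappa{M-\kappa}\Big)^j\ge\binom{m+1}j.
\]
The numbers $b_j-(-1)^j\binom{m+1}jb_0$ then form a probability distribution with no mass at $0$, and with the same moments up to order $m$. Draw $j$ from it, and then draw a uniform divisor of $Q$ with $j$ prime factors. With the product distribution for the remaining $Q$, this is a local model with $\EE\,\nu_Q(1)$ as small as we wish. Since $V_0=(e^\kappa+o(1))V$, Proposition \ref{p-transfer} applies again.
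\end{proof}

\section{The largest primes}\label{s-large}

Now let $\kappa=1$ and $z=N$. We will make it appear, in low degree, that a set of density $o(1)$ contains a whole congruence class modulo almost every prime above $N^{13/14}$. A real set of this kind would be an arithmetic Kakeya set, of the sort studied in \cite{green-ruzsa}. We reset the parameters:
\[
P=N^{13/14},\qquad K=\lceil N^{1/14}\rceil,\qquad R=N^{1/6},\qquad W=R/\log N.
\]
Let $q$ be a prime in $[\log N,2\log N]$, let $m$ be the least integer with $q^{m-1}\ge K$, and put $M=q^{m+1}=N^{1/14+o(1)}$.

A \emph{line} is a congruence class modulo a prime $p\in(P,N]$, and its \emph{points} are its elements in $Z$. A line has at most $K$ points. Since $P>\sqrt N$, two distinct points lie on at most one line. We \emph{list} each line modulo $p$ independently with probability $M/p$. Note that $\sum_{P<p\le N}1/p<1$. By the Chernoff bound, with probability $1-o(1)$ each of these primes has between $M/2$ and $2M$ listed lines, and each point lies on at most $2M$ listed lines.

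\begin{defn} Let $T\subseteq Z$. A set of lines is \emph{$T$-dense} if each of its lines has three points, each of which is in $T$ or on another line of the set.
\end{defn}

\begin{lem}\label{l-dense} Let $1\le u\le R$, and fix $T$ with $|T|\le2uK$. The probability that some set of $u$ listed lines is $T$-dense is at most
\[
\big(u^{1/4}N^{-3/56+o(1)}\big)^u\le N^{-(1/84-o(1))u},
\]
uniformly in $u$ and $T$.
\end{lem}
\begin{proof} In a sequence of $u$ distinct lines, call a point of a line \emph{known} if it is in $T$ or on an earlier line. There are at most $3uK$ such points at any stage. Give a line the cost
\[
C_0=NM,\qquad C_1=3uKM,\qquad\text{or}\qquad C_2=(3uK)^2M/P,
\]
according as it has zero, one, or at least two known points. Then $C_0\ge C_1\ge C_2$. Given the earlier lines, the expected number of listed lines of each kind is at most its cost. So the sum of $\prod(\text{cost})^{-1}$ over all sequences of $u$ distinct listed lines has expectation at most $3^u$.

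Now order a $T$-dense set at random. For a given line, pick its three points, and pick another line of the set through each one which is not in $T$. These other lines are distinct. Hence the number of known points on our line stochastically dominates the uniform distribution on $\{0,1,2,3\}$, and the expected logarithm of its cost is at most $\frac14\log(C_0C_1C_2^2)$. By Jensen's inequality, the orderings of this set contribute at least $u!\,(C_0C_1C_2^2)^{-u/4}$ to the sum. Since $C_0C_1C_2^2=u^5N^{-3/14+o(1)}$, Markov's inequality gives the result.
\end{proof}

Introduce a variable $\xi_n\in\FF_q$ for each $n\in Z$, and a variable $s_\ell\in\FF_q^m$ for each listed line $\ell$. For the points $n$ of $\ell$, choose distinct vectors $v_{\ell,n}\in\FF_q^m$ with first coordinate $1$. Any two of them are linearly independent. The \emph{basic forms} of $\ell$ are the linear forms
\[
\xi_n-\langle v_{\ell,n},s_\ell\rangle,\qquad n\in\ell.
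\]
The \emph{width} of a linear form is the number of variables occurring in it, where $s_\ell$ counts as one variable. The \emph{derivable} forms are those obtained from the basic forms by repeatedly taking scalar multiples, and sums of two forms, without ever exceeding width $W$.

For a form $\beta$ of width at most $W$, put $L(e^{2\pi i\beta/q})=1$ if $\beta$ is derivable and $0$ otherwise, and extend $L$ linearly. Having a derivable difference is an equivalence relation on the forms of width at most $W/2$. So if $f$ is a sum of functions of at most $W/2$ variables, then
\begin{equation}\label{e-xor}
L(|f|^2)=\sum_{\text{classes }\mathcal C}\Big|\sum_{\beta\in\mathcal C}\hat f(\beta)\Big|^2\ge0.
\end{equation}
On any set of at most $W$ variables the derivable forms make up a vector space, and $L$ is the expectation over a uniformly random common zero of these forms.

\begin{lem}\label{l-short} With probability $1-o(1)$, every derivable form is a linear combination of basic forms which uses fewer than $R/2$ lines.
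\end{lem}
\begin{proof} Otherwise, the first failure in a derivation gives a combination of width at most $W$ which uses between $R/2$ and $R$ lines. Let $T$ consist of the points $n$ such that $\xi_n$ occurs in this form, together with the points of the lines $\ell$ such that $s_\ell$ occurs.

Suppose that $\ell$ is used but $s_\ell$ does not occur. Then at least three basic forms of $\ell$ have nonzero coefficients. Each of the corresponding points is in $T$, or else is on another used line. So these lines $\ell$ form a $T$-dense set, of size between $R/4$ and $R$. We have $|T|\le WK$, and there are $N^{O(W)}=e^{O(R)}$ possibilities for $T$. Now apply Lemma \ref{l-dense} and the union bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t-large}] We work on the event that Lemma \ref{l-short} and the Chernoff bounds above hold. For $p\le P$, let $A_p$ be a class avoided by $Y$. For $p>P$, let $A_p$ be the first listed line $\ell$ modulo $p$ with $s_\ell=0$. If there is no such line, say that $p$ \emph{fails}, and let $A_p$ be the class $0$.

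At most one prime above $P$ divides $n$, so $k_n$ is a function of at most $2M(2M+1)$ variables. Since $\frac1{50}+\frac17<\frac16$, substituting into the given proof and applying \eqref{e-xor} yields
\[
\Lambda\ge\sum_{n\in Z}L(x_n)\ge\sum_{n\in Y}L(x_n).
\]
An element $n\in Y$ is removed only if $s_\ell=0$ for a listed line through $n$, or if a prime $p>P$ dividing $n$ fails. Under $L$, the first alternative forces $\xi_n=0$. It is enough to show that for each $n$, both alternatives have $L$-probability $o(1)$ for all but a fraction $o(1)$ of the lists, uniformly in $n$. The theorem then follows by averaging over the lists.

If $\xi_n$ is derivable, then as in Lemma \ref{l-short} the lines used form a nonempty $\{n\}$-dense set of size at most $R$. By Lemma \ref{l-dense} this has probability $o(1)$. Otherwise $\xi_n$ is uniform under $L$, and vanishes with probability $1/q$.

Next fix $p>P$. Call two distinct lines $\ell,\ell'$ modulo $p$ \emph{linked} if there is a nonempty $(\ell\cup\ell')$-dense set of at most $R$ listed lines other than $\ell,\ell'$. Such a set has at least two lines, since a third line meets $\ell\cup\ell'$ in at most two points. Summing Lemma \ref{l-dense} over $u\ge2$, we see that $\ell,\ell'$ are linked with probability at most $N^{-3/28+o(1)}$. This event is independent of whether $\ell,\ell'$ are listed. So the expected number of linked pairs of listed lines modulo $p$ is at most $M^2N^{-3/28+o(1)}=o(M)$. With probability $1-o(1)$ there are therefore at least $M/4$ listed lines modulo $p$, no two of which are linked.

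Suppose that $\ell,\ell'$ are two of these, and that a derivable form involves only $s_\ell,s_{\ell'}$. The other lines it uses form an $(\ell\cup\ell')$-dense set, so there are none. Since $\ell$ and $\ell'$ are disjoint, no $\xi_n$ can cancel, and the form is zero. So under $L$ the variables $s_\ell$ of our lines are uniform and pairwise independent. By Chebyshev's inequality, $p$ fails with probability at most $4q^m/M=4/q$.
\end{proof}

To finish we need a large set $Y$. We use Schinzel's construction \cite{hensley-richards}, in which the class $0$ is removed only for the primes above some threshold.

\begin{proof}[Proof of Corollary \ref{c-adm}] Put $D=N^{1/14}$ and $y=N^{1/70}$. Let $Y_0$ be the set of products $hp\le N$, where $p>P$ is prime and $h$ has no prime factor above $y$. This set avoids the class $0$ modulo every prime in $(y,P]$. For each prime up to $y$ in turn, remove a least popular class. The resulting set $Y$ has $|Y|\ge V_y|Y_0|$, where $V_y=\prod_{p\le y}(1-1/p)$.

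Let $t=2.5/\log y$. Using $\pi(x)\ge x/\log x$ for large $x$, and $\pi(P)\le2P/\log N$, we find that the number of elements of $Y_0$ with a given $h\le D$ is
\[
\pi(N/h)-\pi(P)\ge\frac N{h\log N}\Big(1+\frac{\log h}{\log N}-2\Big(\frac hD\Big)^t\Big).
\]
The right hand side is negative for $h>D$, so we may sum it over all $y$-smooth $h$. Give each such $h$ the probability $V_y/h$. Then
\[
|Y|\ge\frac N{\log N}\Big(1+\frac{\EE\log h}{\log N}-2e^{-12.5}\,\EE\,h^t\Big).
\]
By Mertens' theorem, $\EE\log h=\sum_{p\le y}\frac{\log p}{p-1}=(1+o(1))\log y$, and
\[
\log\EE\,h^t\le\sum_{p\le y}\frac{p^t-1}{p-p^t}=\int_0^{2.5}\frac{e^v-1}v\,dv+o(1).
\]
The integral equals $\sum_{j\ge1}2.5^j/(j\cdot j!)<5.59$, and $e^{5.59-12.5}<0.001$. Thus
\[
|Y|\ge\Big(1+\frac1{70}-0.002-o(1)\Big)\frac N{\log N}>1.012\frac N{\log N}
\]
for large $N$, and the corollary follows from Theorem \ref{t-large}.
\end{proof}

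\end{document}
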